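# The limit of the RBF method for contraction metrics when the collocation points leave the basin of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contraction metric for an exponentially stable equilibrium can be computed by collocating a matrix-valued PDE with Radial Basis Functions (RBF). The existing convergence theory requires the collocation points to lie in the basin of attraction, which is the set one is trying to find. We ask what the method computes if they do not. The PDE may then have no solution, and one might expect the error to stay near the boundary of the basin.

For smooth systems with non-resonant equilibria, points on a lattice, and kernels including the Wendland functions used in the plane, we determine the $L^2$-asymptotics of the residual. It is a weighted least-squares residual multiplied by an explicit oscillation, and inside the basin it is given by a finite linear system on each orbit. If a planar basin is the interior of a hyperbolic periodic orbit and the collocation domain contains its closure, then the approximations converge to the true metric on no open subset of the basin. For the time-reversed van der Pol system with parameter $3$, they eventually fail to be positive definite in every neighbourhood of the equilibrium. We also prove failure on a fixed compact subset of the basin for arbitrary quasi-uniform points, under a condition on the backward orbits.

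## 1 Introduction

Let $x_0$ be an exponentially stable equilibrium of the ordinary differential equation
$$\dot x=f(x),\qquad f\in C^\infty(\mathbb R^n;\mathbb R^n),\tag{1.1}$$
and let $\mathcal A(x_0)$ be its basin of attraction. For a symmetric positive definite matrix $C$, the PDE
$$F(M):=Df^TM+MDf+(f\cdot\nabla)M=-C\tag{1.2}$$
has a unique smooth solution $M$ on $\mathcal A(x_0)$. This solution is positive definite and hence a contraction metric [9].

Giesl and Wendland [8, 9] approximate $M$ by the function $S$ of least native space norm that satisfies (1.2) at finitely many points of a domain $\Omega$. Giesl, Hafstein and Mehrabinezhad [6] add a rigorous verification by continuous piecewise affine (CPA) interpolation, and prove that it succeeds for fine enough discretisations. These results assume $\Omega\subset\mathcal A(x_0)$. Accordingly, in the van der Pol example of [6] the points are placed inside the periodic orbit that bounds the basin.

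The basin is usually unknown, and the collocation equations remain solvable when $\Omega$ is too large. So what does $S$ converge to in that case?

Convergence results for symmetric collocation assume that a solution exists, either in the native space, as in the recent paper [2], or in a larger Sobolev space [16]. For scalar equations, Argáez, Giesl and Hafstein [1] collocate an unsolvable PDE on purpose and use the region of failure as an indicator of the chain-recurrent set. Convergence was later proved for a modified problem with inequality constraints [5]. The metric can also be computed pointwise by numerical integration [7], which our results do not concern. We know of no earlier determination of the limit of collocation for (1.2) when there is no solution.

The scalar heuristic suggests that misplaced points do only local harm. We show that this is false for (1.2). For lattice points of spacing $h$, and under assumptions (A1)–(A3) below,
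$$F(S_h)+C=\omega_hR+o(1)\quad\text{in }L^2(\Omega),$$
where $\omega_h$ is an explicit oscillation with mean $1$ and $R$ does not depend on $h$. The matrix $R$ is transported along orbits. A repeller on the boundary of the basin can therefore spoil the approximation all the way to the equilibrium, however little $\Omega$ overshoots.

Two ideas in the proofs come from elsewhere. Comparing a minimum norm interpolant with a smooth function plus narrow bumps is familiar from the interpolation of noisy data [15, 11]. Point constraints that turn into a quadratic penalty, and the use of oscillating correctors to prove this, are familiar from homogenisation [4].

Section 2 fixes the assumptions. Section 3 proves the limit formula (Theorem 3.6). Section 4 computes $R$ along orbits (Theorem 4.1) and derives the consequences for the metric (Theorems 4.4 and 4.5). Section 5 treats an explicitly solvable system and the two examples of [6], which turn out to behave in opposite ways.

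## 2 Preliminaries

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices, with $A:B=\operatorname{tr}(AB)$ and Frobenius norm $|\cdot|$. The Lebesgue measure of a set $E$ is $|E|$. The letter $c$ denotes positive constants independent of $h$, and $\asymp$ denotes a two-sided bound with such constants.

Throughout, $\Omega\ni x_0$ is a bounded Lipschitz domain and $Z$ is the set of equilibria in $\overline\Omega$. We assume:

**(A1)** $Z\subset\Omega$, and for each $p\in Z$ no two eigenvalues of $Df(p)$, equal or not, have sum zero.

Then $Z$ is finite and $|f|\asymp\operatorname{dist}(\cdot,Z)$ on $\overline\Omega$. Moreover, the operator $\mathcal L_xA:=Df(x)^TA+ADf(x)$ on $\mathbb S$ has a uniformly bounded inverse for $x$ near $Z$.

The native space $\mathcal H$ of a kernel $\Phi$ consists of the functions $U:\mathbb R^n\to\mathbb S$ with
$$\|U\|^2:=\int m(\xi)|\widehat U(\xi)|^2\,d\xi<\infty .$$
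Here the Fourier transform is unitary and $m$ is a constant multiple of $1/\widehat\Phi$. We always assume (A2), and we assume (A3) where stated.

**(A2)** $m(\xi)\asymp(1+|\xi|)^{2\sigma}$ with $\sigma>n/2+2$.

**(A3)** $m(\xi)/|\xi|^{2\sigma}\to1$ as $|\xi|\to\infty$, for a suitable choice of the constant multiple.

**2.1 Remark.** The Wendland functions $\psi_{l,k}$ with $k\ge2$ and $l=\lfloor n/2\rfloor+k+1$, used in [6], satisfy (A2) with $\sigma=k+(n+1)/2$. By a result of Chernih and Hubbert, see [3, Theorem 1], the Fourier transform of $\psi_{l,k}$ for $l\ge\sigma$ is
$$c|\xi|^{-2\sigma}\big(1+O(|\xi|^{-2})\big)+O(|\xi|^{-\sigma-l}).$$
So (A3) holds whenever $l>\sigma$. This is the case for even $n$, and for odd $n$ if $l$ is increased by one. Matérn kernels satisfy (A3) as well.

**2.2 Definition (Regular points, optimal recovery).** A set $X=\{x_j\}\subset\Omega$ is *$(h,\rho)$-regular* if its points are at least $h/\rho$ apart and its fill distance in $\Omega$ is at most $\rho h$. The *optimal recovery* $S_X$ is the element of least norm in $\mathcal H$ with $F(S_X)=-C$ on $X$. Its *residual* is $R_X:=F(S_X)+C$.

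This is the function computed in [6, 8, 9]. We fix $\rho\ge1$ and take $h$ small. For a lattice $\Lambda$, the sets $X_h:=\Omega\cap h\Lambda$ are $(h,\rho)$-regular for some $\rho$. We write $S_h$ and $R_h$ for their optimal recoveries and residuals.

We use the following sampling inequality [14]. If $s>n/2+1$ and $u\in H^s(\Omega)$ vanishes on $X$, then
$$\|u\|_{L^2(\Omega)}\le ch^s\|u\|_{H^s(\Omega)}.\tag{2.1}$$

Only the values of $f$ on $\overline\Omega$ affect $S_X$, so we cut $f$ off far from $\overline\Omega$ to obtain a complete flow $\varphi_t$. Put $Y_t:=D\varphi_t$ and $J_t:=\det Y_t$. Given a base point $y$, we write
$$w_t:=Y_t(y)w\quad(w\in\mathbb R^n),\qquad B_t:=Y_t(y)BY_t(y)^T\quad(B\in\mathbb S).$$
For every $C^1$ function $U$ with values in $\mathbb S$,
$$\frac{d}{dt}\big[U(\varphi_ty):B_t\big]=F(U)(\varphi_ty):B_t.\tag{2.2}$$
The solution of (1.2) is $M=\int_0^\infty Y_t^TCY_t\,dt$.

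Let $\Sigma\subset\Omega$ be a small level set of a quadratic Lyapunov function at $x_0$, and let $\nu$ be the flux measure of $f$ on $\Sigma$. The map $(t,y)\mapsto\varphi_ty$ is a diffeomorphism from $\mathbb R\times\Sigma$ onto $\mathcal A(x_0)\setminus\{x_0\}$, and
$$dx=J_t(y)\,dt\,d\nu(y).\tag{2.3}$$
Define
$$\Gamma^+:=\{x\in\mathcal A(x_0)\setminus\{x_0\}:\varphi_tx\in\overline\Omega\text{ for all }t\ge0\},$$
$$\Gamma:=\{x\in\Gamma^+:\varphi_tx\in\overline\Omega\text{ for all }t\le0\}.$$
The set $\Gamma$ is empty if $\overline\Omega\subset\mathcal A(x_0)$. By (2.3),
$$\int_{\mathbb R}J_t(y)\,dt<\infty\quad\text{for almost every }y\in\Sigma\cap\Gamma.\tag{2.4}$$
Finally, $0<\alpha_1\le\dots\le\alpha_n$ denote the negatives of the real parts of the eigenvalues of $Df(x_0)$.

## 3 Limit of the RBF Approximation

In this section we first prove two estimates for arbitrary regular points. We then identify the limit of the residual for lattices. Put $d_h:=|f|+h$, and note that $d_h(x)\asymp d_h(y)$ when $|x-y|\le ch$. Fix $\chi\in C_c^\infty(\mathbb R^n)$ with $\chi=1$ near $0$ and support in $\{|x|<1/(2\rho)\}$.

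**3.1 Lemma (Correction by bumps).** *Let $X$ be $(h,\rho)$-regular and let $r_j\in\mathbb S$. There is $U\in C_c^\infty(\mathbb R^n;\mathbb S)$ with $F(U)(x_j)=r_j$ for all $j$ and*
$$h^{2\sigma-2}\|U\|^2+\|F(U)/d_h\|_{L^2(\Omega)}^2\le ch^n\sum_j\frac{|r_j|^2}{d_h(x_j)^2}.$$

**Proof:** Let $U=\sum_jU_j$, where
$$U_j(x)=\chi\Big(\frac{x-x_j}h\Big)\cdot\begin{cases}\dfrac{f(x_j)\cdot(x-x_j)}{|f(x_j)|^2}\,r_j&\text{if }|f(x_j)|\ge h,\\[2mm]\mathcal L_{x_j}^{-1}r_j&\text{otherwise.}\end{cases}$$
The supports are disjoint and $F(U_j)(x_j)=r_j$. In both cases
$$|D^\beta U_j|\le c_\beta h^{1-|\beta|}|r_j|/d_h(x_j),$$
and hence $|F(U_j)|\le c|r_j|$. This gives the bound for $F(U)/d_h$. It also gives the same bound for $h^{2s-2}\|U\|_{H^s}^2$ for every integer $s\ge0$, and interpolation yields the case $s=\sigma$. $\square$

Fix $T_0\in C_c^\infty(\mathbb R^n;\mathbb S)$ with $\mathcal L_pT_0(p)=-C$ for all $p\in Z$, and put
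$$G:=F(T_0)+C.$$
Then $|G|\le c|f|$ on $\overline\Omega$. Applying Lemma 3.1 with $r_j=-G(x_j)$ shows that $S_X$ exists and that
$$\|S_X\|\le ch^{1-\sigma}.\tag{3.1}$$

**3.2 Lemma (Weighted sampling inequality).** *There is $L\ge\rho+1$ with the following property. Let $X$ be $(h,\rho)$-regular, let $U\in\mathcal H$ and $A\in\mathbb S$, and suppose that $r=F(U)+A$ vanishes on $X$. Let $D_j$ be the closed ball of radius $Lh$ around $x_j$, and put $[r]_j:=\sup_{D_j}(|r|+h|\nabla r|)$. Then*
$$h^n\sum_{D_j\subset\Omega}\frac{[r]_j^2}{d_h(x_j)^2}\le ch^{2\sigma-2}\|U\|^2,\tag{3.2}$$
$$\|r/d_h\|_{L^2(\Omega)}\le ch^{\sigma-1}\big(\|U\|+|A|\big).\tag{3.3}$$

**Proof:** Let $N=\lceil\sigma\rceil$ and $D_j\subset\Omega$. Every point of $D_j$ lies within $2\rho h$ of $X\cap D_j$. For polynomials $\pi$ of degree less than $N$, Markov's inequality gives $\sup_{D_j}|\nabla\pi|\le c_N(Lh)^{-1}\sup_{D_j}|\pi|$. For $L$ large it follows that $[\pi]_j\le c\max_{X\cap D_j}|\pi|$. Since $r$ vanishes on $X$, we obtain
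$$[r]_j\le c\inf_\pi[r-\pi]_j.$$

Split $U=U_1+U_2$, where $\widehat U_1$ is the restriction of $\widehat U$ to $\{|\xi|\le1/h\}$. We apply the Bramble–Hilbert lemma to $F(U_1)+A$ and estimate $F(U_2)$ directly. The coefficient of the highest derivative is $f$, and $|f|\le cd_h(x_j)$ on $D_j$. Using also $h\le d_h$, we get
$$[r]_j\le ch^{N-n/2}|F(U_1)|_{H^N(D_j)}+c[F(U_2)]_j\le c\,d_h(x_j)\,e_j,$$
where
$$e_j=h^{N-n/2}\|U_1\|_{H^{N+1}(D_j)}+h^{N-1-n/2}\|U_1\|_{H^N(D_j)}+\sum_{i=0}^2h^{i-1}\sup_{D_j}|\nabla^iU_2|.$$

The balls $D_j$ have bounded overlap, and $\|U_1\|_{H^s}\le ch^{\sigma-s}\|U\|$ for $s\ge\sigma$. The function $U_2(h\,\cdot)$ has spectrum in $\{|\xi|\ge1\}$, so its $H^\sigma$-norm is at most $ch^{\sigma-n/2}\|U\|$. Apply the embedding $H^\sigma\subset C^2$ to it on each rescaled ball. Together these estimates give $h^n\sum_je_j^2\le ch^{2\sigma-2}\|U\|^2$, which proves (3.2).

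The balls $D_j\subset\Omega$ cover a fixed neighbourhood of $Z$, and there (3.3) follows from (3.2). Outside this neighbourhood $d_h$ is bounded below, and we use (2.1) with $s=\sigma-1$. $\square$

Now let $\Lambda$ be a lattice, and let $\Lambda'$ be the set of $k\ne0$ with $k\cdot\Lambda\subset2\pi\mathbb Z$. Define
$$a:=\sum_{k\in\Lambda'}\frac{(k\cdot f)^2}{|k|^{2\sigma}},\qquad b_k:=\frac{(k\cdot f)^2}{a\,|k|^{2\sigma}},\qquad\omega_h(x):=1-\sum_{k\in\Lambda'}b_k(x)\cos\frac{k\cdot x}h.$$
Then $a\asymp|f|^2$. On $\Omega\setminus Z$ we have $b_k\le c|k|^{2-2\sigma}$, $\sum_kb_k=1$ and $0\le\omega_h\le2$.

**3.3 Definition (Least-squares residual).** Let $\mathcal Y$ be the Hilbert space of functions $r:\Omega\to\mathbb S$ with
$$\|r\|_a^2:=\int_\Omega\frac{|r|^2}{a}\,dx<\infty .$$
Let $\mathcal V$ be the closure in $\mathcal Y$ of $\{F(U)|_\Omega:U\in C_c^\infty(\mathbb R^n\setminus Z;\mathbb S)\}$. The *least-squares residual* $R$ is the element of least norm in $G+\mathcal V$.

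**3.4 Remark.** If $U\in C^1(\mathbb R^n;\mathbb S)$ vanishes on $Z$, then $F(U)\in\mathcal V$. Indeed, let $\chi_\delta=1-\sum_{p\in Z}\chi((\cdot-p)/\delta)$. Then $f\cdot\nabla\chi_\delta$ is bounded uniformly in $\delta$, so $|F(\chi_\delta U)|\le c|f|$ on $\Omega$. By dominated convergence $F(\chi_\delta U)\to F(U)$ in $\mathcal Y$, and $F(\chi_\delta U)\in\mathcal V$ by mollification. In particular, $R$ does not depend on $T_0$.

For the cubic lattice and the planar hexagonal lattice, symmetry makes $a$ a constant multiple of $|f|^2$. In these cases $R$ does not depend on $\sigma$ either.

**3.5 Lemma (Norms of wave packets).** *Assume (A3). Let $\mathcal K\subset\Lambda'$ be finite, let $g_k\in C_c^\infty$, and put $W=\sum_{k\in\mathcal K}g_ke^{ik\cdot x/h}$. Then, for either sign,*
$$\lim_{h\to0}h^{\pm2\sigma}\int m^{\pm1}|\widehat W|^2\,d\xi=\sum_{k\in\mathcal K}|k|^{\pm2\sigma}\|g_k\|_{L^2}^2.$$

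**Proof:** Expanding the square gives the terms
$$\int h^{\pm2\sigma}m(\xi+k/h)^{\pm1}\;\widehat g_k(\xi):\overline{\widehat g_{k'}(\xi+(k-k')/h)}\,d\xi.$$
The first factor is at most $c(1+|\xi|)^{2\sigma}$ by (A2), and it tends to $|k|^{\pm2\sigma}$ by (A3). The last factor is bounded and tends to zero if $k\ne k'$. The claim follows by dominated convergence. $\square$

**3.6 Theorem (Limit of the residual).** *Assume (A1)–(A3) and let $X_h=\Omega\cap h\Lambda$. Then, as $h\to0$,*
$$h^{\sigma-1}\|S_h\|\to\|R\|_a\qquad\text{and}\qquad\Big\|\frac{F(S_h)+C-\omega_hR}{|f|+h}\Big\|_{L^2(\Omega)}\to0.$$
*In particular, $F(S_h)\rightharpoonup R-C$ weakly in $L^2(\Omega)$.*

**Proof:** *Step 1: upper bound.* Let $0<\eta<1$. For a finite set $\mathcal K=-\mathcal K\subset\Lambda'$, let $a_{\mathcal K}$ be the corresponding partial sum of $a$. Choose $T\in T_0+C_c^\infty(\mathbb R^n\setminus Z;\mathbb S)$, then $Q\in C_c^\infty(\Omega\setminus Z;\mathbb S)$, and then $\mathcal K$, such that with $g:=F(T)+C$
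$$\|g-R\|_a<\eta,\qquad\|aQ-R\|_a<\eta,\qquad\|(a-a_{\mathcal K})Q\|_a<\eta.$$
Define the corrector
$$W_h:=-hQ\sum_{k\in\mathcal K}\frac{k\cdot f}{|k|^{2\sigma}}\sin\frac{k\cdot x}h=ihQ\sum_{k\in\mathcal K}\frac{k\cdot f}{|k|^{2\sigma}}e^{ik\cdot x/h}.$$
Then
$$F(T+W_h)+C=g-aQ\sum_{k\in\mathcal K}b_k\cos\frac{k\cdot x}h+O(h).\tag{3.4}$$
The $O(h)$ term is supported in $\operatorname{supp}Q$. It is a combination of the sines, so it vanishes on $X_h$. Hence (3.4) equals $g-a_{\mathcal K}Q$ on $X_h$.

Let $U_h$ be given by Lemma 3.1 for the values $-(g-a_{\mathcal K}Q)(x_j)$. The function $|g-a_{\mathcal K}Q|^2/a$ is bounded and continuous on $\overline\Omega\setminus Z$, so its Riemann sums converge. Therefore
$$\limsup_{h\to0}\big(h^{\sigma-1}\|U_h\|+\|F(U_h)/d_h\|_{L^2(\Omega)}\big)\le c\eta,\tag{3.5}$$
with $c$ independent of $\eta$. By Lemma 3.5,
$$h^{2\sigma-2}\|W_h\|^2\to\int a_{\mathcal K}|Q|^2\le\|aQ\|_a^2.$$
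The function $\widetilde S_h:=T+W_h+U_h$ satisfies the collocation equations, and so
$$\limsup_{h\to0}h^{\sigma-1}\|S_h\|\le\limsup_{h\to0}h^{\sigma-1}\|\widetilde S_h\|\le\|R\|_a+c\eta.\tag{3.6}$$

*Step 2: lower bound.* Pass to a sequence along which $h^{\sigma-1}\|S_h\|$ tends to its lower limit $\ell$. The residual need not vanish on $Z$, so we first modify it. By (3.1) and (3.2), we have $|R_h|+h|\nabla R_h|\le ch^{1-n/2}$ within distance $h$ of $Z$. Put
$$V_h:=\sum_{p\in Z}\chi\Big(\frac{\cdot-p}h\Big)\mathcal L_p^{-1}R_h(p),\qquad R_h^\circ:=R_h-F(V_h).$$
Then $R_h^\circ$ vanishes on $Z$. So does $S_h-V_h-T_0$, and Remark 3.4 gives $R_h^\circ\in G+\mathcal V$.

Within distance $h$ of $Z$ we have $|\nabla R_h^\circ|\le ch^{-n/2}$, and thus $|R_h^\circ|^2/a\le ch^{-n}$. Elsewhere $R_h^\circ=R_h$ and $d_h^2\le ca$, so (3.3) applies. Hence $R_h^\circ$ is bounded in $\mathcal Y$, and a subsequence converges weakly to some $R_*\in G+\mathcal V$.

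Let $Q\in C_c^\infty(\Omega\setminus Z;\mathbb S)$ now be arbitrary, and put $u:=Q:R_h$. This function vanishes on all of $h\Lambda$, and $\|u\|_{H^{\sigma-1}(\mathbb R^n)}\le c_Qh^{1-\sigma}$. Choose $\zeta\in C_c^\infty$ equal to $1$ on $\Omega$. Then $\widehat u$ is a constant multiple of $\widehat u*\widehat\zeta$. Since $\widehat\zeta$ decays rapidly and the points $k/h$ are uniformly separated, the Cauchy–Schwarz inequality gives
$$\sum_{k\in\Lambda'}|k/h|^{2\sigma-2}|\widehat u(k/h)|^2\le c\|u\|_{H^{\sigma-1}}^2.$$
Consequently, for every finite symmetric $\mathcal K\subset\Lambda'$,
$$\sum_{k\in\Lambda'\setminus\mathcal K}|\widehat u(k/h)|\le c_Q\Big(\sum_{k\in\Lambda'\setminus\mathcal K}|k|^{2-2\sigma}\Big)^{1/2}.\tag{3.7}$$
The Poisson summation formula therefore applies, and it gives
$$\int u\,dx=-\sum_{k\in\Lambda'}\int u\,e^{ik\cdot x/h}\,dx.$$
Integrating by parts, with a fixed $Q'\in C_c^\infty$, we find
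$$\sum_{k\in\mathcal K}\int u\,e^{ik\cdot x/h}\,dx=\int S_h:\sum_{k\in\mathcal K}\Big(-\frac ih(k\cdot f)Q+Q'\Big)e^{ik\cdot x/h}\,dx+o(1).$$
By Plancherel's theorem, the Cauchy–Schwarz inequality and Lemma 3.5 with the minus sign, the modulus of the right side is at most $\ell\,(\int a|Q|^2)^{1/2}+o(1)$. Let $h\to0$, and then let $\mathcal K$ exhaust $\Lambda'$, using (3.7). We obtain
$$\Big|\int Q:R_*\Big|\le\ell\,\|aQ\|_a.$$
The functions $aQ$ are dense in $\mathcal Y$, so $\|R\|_a\le\|R_*\|_a\le\ell$. Together with (3.6), this proves the first claim.

*Step 3: strong convergence.* Return to the functions of Step 1. By minimality, $S_h$ is orthogonal to $\widetilde S_h-S_h$. The first claim and (3.6) then give
$$\limsup_{h\to0}h^{2\sigma-2}\|\widetilde S_h-S_h\|^2=\limsup_{h\to0}h^{2\sigma-2}\big(\|\widetilde S_h\|^2-\|S_h\|^2\big)\le c\eta.$$
By (3.3), the upper limit of $\|F(\widetilde S_h-S_h)/d_h\|_{L^2(\Omega)}$ is at most $c\sqrt\eta$. By (3.4),
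$$|F(T+W_h)+C-\omega_hR|\le|g-R|+|aQ-R|+(a-a_{\mathcal K})|Q|+O(h).$$
Combining these estimates with (3.5) gives $\limsup\|(R_h-\omega_hR)/d_h\|_{L^2(\Omega)}\le c\sqrt\eta$, and $\eta$ is arbitrary. Finally, $\omega_hR\rightharpoonup R$ by the Riemann–Lebesgue lemma. $\square$

## 4 The Limit along Orbits

In this section we compute $R$ in the basin and derive the consequences for the metric. For $y\in\Sigma\cap\Gamma$ define the linear space
$$N_y:=\Big\{B\in\mathbb S:\int_{\mathbb R}\frac{a(\varphi_ty)}{J_t}|B_t|^2\,dt<\infty\Big\}.$$

**4.1 Theorem (Formula for the least-squares residual).** *The residual $R$ vanishes almost everywhere on the set of points whose orbit is not contained in $\overline\Omega$. For almost all $y\in\Sigma\cap\Gamma$ and $t\in\mathbb R$,*
$$R(\varphi_ty)=\frac{a(\varphi_ty)}{J_t}\,B_t,\tag{4.1}$$
*where $B=B(y)$ is the unique element of $N_y$ with*
$$\int_{\mathbb R}\frac{a(\varphi_ty)}{J_t}\,B_t:B_t'\,dt=\int_{\mathbb R}G(\varphi_ty):B_t'\,dt\qquad\text{for all }B'\in N_y.\tag{4.2}$$
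*If $\int_{\mathbb R}|B'_t|\,dt<\infty$, then $G$ may be replaced by $C$ in (4.2).*

**Proof:** Let $aP\in\mathcal Y$, and extend $P$ by zero outside $\Omega$. We claim that $aP\perp\mathcal V$ if and only if, for each $t$,
$$J_t(x)P(\varphi_tx)=Y_t(x)P(x)Y_t(x)^T\quad\text{for almost every }x.\tag{4.3}$$
For $U\in C_c^\infty(\mathbb R^n\setminus Z;\mathbb S)$, the function $U^t:=Y_t^T(U\circ\varphi_t)Y_t$ belongs to the same class and satisfies $\partial_tU^t=F(U^t)$. So $aP\perp\mathcal V$ if and only if $\int P:U^t=\int P:U$ for all $U$ and $t$. A change of variables turns this into (4.3).

By its definition, $R\perp\mathcal V$. Apply (4.3) to $P=R/a$. Taking $t$ rational proves the first assertion. Moreover, for each shift in $t$, the function $J_tY_t^{-1}P(\varphi_ty)Y_t^{-T}$ on $\mathbb R\times\Sigma$ is invariant almost everywhere. By Fubini's theorem it equals a function $B(y)$ almost everywhere. This is (4.1), and $B(y)\in N_y$ for almost every $y$ by (2.3).

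For almost every $y$, the right side of (4.2) converges absolutely for all $B'\in N_y$. This follows from $|G|\le c\sqrt a$, (2.4) and the Cauchy–Schwarz inequality.

Suppose that (4.2) fails on a set of $y$ of positive measure. By the measurable selection theorem [13, Theorem 18.1], we can choose $B'(y)\in N_y$ measurably on this set, with
$$\int\frac{a(\varphi_ty)}{J_t}|B'_t|^2\,dt\le1\qquad\text{and}\qquad\int(R-G)(\varphi_ty):B_t'\,dt>0.$$
Put $P'(\varphi_ty)=B'_t/J_t$ on these orbits and $P'=0$ elsewhere. Then $aP'\in\mathcal Y$ and $P'$ satisfies (4.3), so $aP'\perp\mathcal V$. But $\int(R-G):P'\,dx>0$ by (2.3), which contradicts $R-G\in\mathcal V$. Uniqueness holds because the left side of (4.2) is an inner product on $N_y$.

If $B'_t$ is integrable, then $\int F(T_0)(\varphi_ty):B'_t\,dt=0$ by (2.2). This proves the last assertion. $\square$

The next lemma passes from the residual to the metric. In part (i) the limit is determined by the past of the orbit, whereas $M$ is determined by its future.

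**4.2 Lemma (Limit of the metric).** *Let the assumptions of Theorem 3.6 hold.*

*(i) Let $\Sigma'\subset\Sigma\cap\Gamma$ be measurable, and let $B:\Sigma'\to\mathbb S$ be bounded and measurable, with $\int_{-\infty}^0|B_t|^2J_t^{-1}dt$ bounded on $\Sigma'$. Then for every $\tau>0$*
$$S_h(\varphi_sy):B_s\to\int_{-\infty}^s\big(R(\varphi_ty)-C\big):B_t\,dt\quad\text{in }L^2([-\tau,\tau]\times\Sigma').$$

*(ii) If $\alpha_1+\dots+\alpha_n<4\alpha_1$, then for every compact $K\subset\Gamma^+$*
$$S_h\to M-\int_0^\infty Y_t^T(R\circ\varphi_t)Y_t\,dt\quad\text{in }L^2(K).$$

**Proof:** (i) By (2.4) and the Cauchy–Schwarz inequality, $B_t$ is integrable at $-\infty$ for almost every $y$. Hence (2.2) gives, for every $S\in C^1(\mathbb R^n;\mathbb S)$,
$$S(\varphi_sy):B_s=\int_{-\infty}^sF(S)(\varphi_ty):B_t\,dt.\tag{4.4}$$
For $r\in L^2(\Omega;\mathbb S)$ and $|s|\le\tau$ we have
$$\Big(\int_{-\infty}^s|r(\varphi_ty)|\,|B_t|\,dt\Big)^2\le c\int_{\mathbb R}|r(\varphi_ty)|^2J_t\,dt.\tag{4.5}$$
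By (2.3), the integral of the right side over $\Sigma'$ is at most $c\|r\|_{L^2(\Omega)}^2$. So Theorem 3.6 allows us to replace $F(S_h)$ by $\omega_hR-C$ in (4.4). It remains to show that
$$\sum_{k\in\Lambda'}\int_{-\infty}^sb_k(\varphi_ty)\cos\Big(\frac{k\cdot\varphi_ty}h\Big)\,R(\varphi_ty):B_t\,dt\to0.$$
The factor $b_k$ vanishes wherever the phase $k\cdot\varphi_ty$ is stationary. For almost every $y$, each term therefore tends to zero, by the Riemann–Lebesgue lemma applied on the intervals where the phase has nonzero derivative. The bound $b_k\le c|k|^{2-2\sigma}$ and (4.5) with $r=R$ allow dominated convergence, first in $k$ and then in $L^2$.

(ii) The assumption makes $\int_0^\infty|Y_t|^4J_t^{-1}dt$ bounded on $K$. We have $S_h=-\int_0^\infty Y_t^T(F(S_h)\circ\varphi_t)Y_t\,dt$ on $K$, and the same argument applies with time reversed. $\square$

**4.3 Definition (Exposed orbit).** The orbit through $y\in\Sigma\cap\Gamma$ is *exposed* if there is $w\ne0$ with
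$$\int_{-\infty}^0\frac{|w_t|^4}{J_t}\,dt<\infty.$$

Suppose that an orbit in $\Gamma$ comes from a hyperbolic source or a hyperbolic repelling periodic orbit, with positive exponents $\kappa_i$. As $t\to-\infty$, the determinant $J_t$ decays at rate $\sum\kappa_i$, and some $w_t$ decays at rate $\max\kappa_i$. So the orbit is exposed if $\sum\kappa_i<4\max\kappa_i$. This always holds for sources if $n\le3$, and for periodic orbits if $n\le4$.

The following theorem needs neither a lattice nor (A3).

**4.4 Theorem (Failure for regular points).** *Assume (A1) and (A2), and suppose that the exposed orbits fill a set of positive measure. For every $\rho$ there are a compact set $K\subset\mathcal A(x_0)\cap\overline\Omega$ and $c_0,h_0>0$ with the following property. For every $(h,\rho)$-regular $X$ with $h<h_0$, the set of points of $K$ at which $S_X\succ0$ or $F(S_X)\prec0$ fails has measure at least $c_0$.*

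**Proof:** By measurable selection, choose a compact set $\Sigma'\subset\Sigma\cap\Gamma$ of positive measure and measurable unit vectors $w(y)$ for which the integral in Definition 4.3 is bounded on $\Sigma'$. Let
$$K_\tau:=\{\varphi_ty:-\tau\le t\le0,\ y\in\Sigma'\}.$$
For $t\le0$ and $y\in\Sigma'$ put $P(\varphi_ty)=w_tw_t^T/J_t$ and $\zeta(\varphi_ty)=\min(1,|t|)$. Set both equal to zero elsewhere. Then $P\succeq0$ and $P\in L^2(\Omega)$.

Write $S=S_X$. Integrating (4.4) with $B=ww^T$ over $s\in[-1,0]$ and $y\in\Sigma'$ gives
$$\int_{K_1}P:S\,dx=\int_\Omega\zeta\,P:F(S)\,dx.\tag{4.6}$$
By (3.1) and (3.3), $\|F(S)\|_{L^2(\Omega)}\le c$. By (4.4) and (4.5), also $\|P:S\|_{L^2(K_1)}\le c$.

We claim that the set $H:=\{x\in K_2\setminus K_1:F(S)(x)\preceq-C/2\}$ has measure bounded below for small $h$. Fix a compact set $K'\subset\Omega\cap(K_2\setminus K_1)$ of positive measure, and let $0<\epsilon<1/(2\rho)$. The balls of radius $\epsilon h$ around the $x_j$ are disjoint. For small $h$ they cover a proportion at least $c\epsilon^n$ of any fixed cube in $\Omega$. Approximating $K'$ in measure by finitely many cubes, we see that they cover a part of $K'$ of measure at least $c\epsilon^n|K'|$, once $h$ is small depending on $\epsilon$.

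Suppose that such a ball meets $K'$ and that $|R_X|>\lambda_{\min}(C)/2$ somewhere in it. Since $R_X(x_j)=0$, this forces $[R_X]_j\ge\lambda_{\min}(C)/(2\epsilon)$. By (3.1) and (3.2), these balls have total measure at most $c\epsilon^{n+2}$. Fixing $\epsilon$ small proves the claim.

Let $\tau\ge2$, and let $E$ be the set of points of $K_\tau$ at which one of the two definiteness conditions fails. The left side of (4.6) is at least $-c|E|^{1/2}$. On the right side, $H$ contributes at most $-c_1<0$, and the integrand is nonpositive on $K_\tau\setminus E$. Since $P$ is bounded on $K_\tau$,
$$-c|E|^{1/2}\le-c_1+c_\tau|E|^{1/2}+c\|P\|_{L^2(\Omega\setminus K_\tau)}.$$
Only $c_\tau$ depends on $\tau$. Choose $\tau$ so large that the last term is less than $c_1/2$, and take $K=K_\tau$. $\square$

For lattices in the plane we can locate the failure more precisely. The answer changes when the ratio $\alpha_2/\alpha_1$ reaches $5$.

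**4.5 Theorem (Basin bounded by a periodic orbit).** *Let $n=2$, assume (A1)–(A3), and let $X_h=\Omega\cap h\Lambda$. Suppose that $\mathcal A(x_0)$ is the interior of a hyperbolic periodic orbit and that $\overline{\mathcal A(x_0)}\subset\Omega$.*

*(i) Along no sequence $h\to0$ does $S_h$ converge to $M$ on a nonempty open subset of $\mathcal A(x_0)$, even in the sense of distributions.*

*(ii) If $\alpha_2<5\alpha_1$, then $R\ne0$ almost everywhere in $\mathcal A(x_0)$.*

*(iii) If $\alpha_2\ge5\alpha_1$, there is a nonempty open set $\mathcal W$, consisting of entire orbits from the periodic orbit to $x_0$, such that*
$$|\{x\in\mathcal W:S_h(x)\succeq0\}|\to0.$$
*Moreover, let $\mathcal O$ be any neighbourhood of $x_0$ and let $\ell>0$. For all sufficiently small $h$, the set $\mathcal O$ contains a closed square of side $2\ell h$ on which $S_h$ is nowhere positive semidefinite.*

**Proof:** Here $\Gamma=\mathcal A(x_0)\setminus\{x_0\}$. The periodic orbit is repelling, and every orbit in $\Gamma$ tends to it as $t\to-\infty$. There is $\kappa>0$ with $J_t\le ce^{-\kappa|t|}$ on $\Sigma$ for all $t$. Write $u\odot v=(uv^T+vu^T)/2$, and define $\nabla^\perp g$ by $\det(u,\nabla^\perp g)=\nabla g\cdot u$.

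*The backward condition.* Let $\vartheta$ be the asymptotic phase of the periodic orbit in backward time [10]. It is a smooth circle-valued function on a neighbourhood of $\overline{\mathcal A(x_0)}\setminus\{x_0\}$, and $\vartheta\circ\varphi_t=\vartheta+t$. Put $w:=\nabla^\perp\vartheta$ on $\Sigma$. Then
$$\det(f,w)=1,\qquad w_t=J_t\,\nabla^\perp\vartheta(\varphi_ty).$$
Hence $|w_t|\le cJ_t$ for $t\le0$. Since $Y_tf(y)=f(\varphi_ty)$, we also have $|Y_t|\le c$ for $t\le0$.

The quantity $\nabla\vartheta(\varphi_ty)^TB_t\nabla\vartheta(\varphi_ty)$ is independent of $t$. If it is nonzero, then $|B_t|$ is bounded below for $t\le0$, and the integral defining $N_y$ diverges at $-\infty$. If it is zero, then $B=w\odot u$ for some $u$, and $|B_t|\le cJ_t$ for $t\le0$. Thus the integral converges at $-\infty$ exactly when $B\in w\odot\mathbb R^2$. For such matrices $B_t$ is integrable over $\mathbb R$, so we may use $C$ in (4.2).

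Extend $w$ to a smooth vector field on $\Gamma$ by $w(\varphi_ty)=w_t$. Lemma 4.2(i) with $B=ww^T$ gives
$$w^TS_hw\to q\quad\text{in }L^2_{\rm loc}(\Gamma),\qquad q(\varphi_sy):=\int_{-\infty}^sw_t^T\big(R(\varphi_ty)-C\big)w_t\,dt.\tag{4.7}$$

*Proof of (i).* Suppose that $S_h\to M$ in distributions on an open set, which we may take inside $\Gamma$. Then $F(S_h)\to-C$ there, so $R=0$ there by Theorem 3.6. By (4.1), $R$ vanishes along almost every orbit through this set. So $q<0$ almost everywhere on the set. But (4.7) also gives $q=w^TMw>0$, a contradiction.

*Proof of (ii).* As $t\to\infty$, the integrand defining $N_y$ is bounded by a polynomial times $e^{(\alpha_2-5\alpha_1)t}$. Hence $N_y=w\odot\mathbb R^2$. For $B'=ww^T$ the right side of (4.2) is positive, so $B(y)\ne0$.

*Proof of (iii).* The eigenvalues are now real and distinct. By Hartman's theorem [12], the flow near a hyperbolic sink is $C^1$-conjugate to its linearisation, and the conjugacy extends along orbits to the basin. So there is $\psi\in C^1(\mathcal A(x_0))$ with $\nabla\psi\ne0$ and $\psi\circ\varphi_t=e^{-\alpha_1t}\psi$. On $\Sigma$, for $t\ge0$,
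$$|Y_t|\le ce^{-\alpha_1t},\qquad J_t\asymp e^{-(\alpha_1+\alpha_2)t}.$$
Put $v:=\nabla^\perp\psi$ on $\Sigma$. Then $v_t=e^{\alpha_1t}J_t\nabla^\perp\psi(\varphi_ty)$, so $|v_t|\,|Y_t|\le cJ_t$ for $t\ge0$. Together with the backward estimates, this gives
$$|v_t|\,|w_t|\le cJ_t\quad\text{for all }t\in\mathbb R.\tag{4.8}$$

The invariant set $\{\psi=0\}$ has measure zero, so $\psi(y)\ne0$ for almost every $y\in\Sigma$. For such $y$, the identity $\nabla\psi\cdot f=-\alpha_1\psi$ gives $a(\varphi_ty)\ge c_ye^{-2\alpha_1t}$ for $t\ge0$.

If $B\notin v\odot\mathbb R^2$, then $\nabla\psi^TB\nabla\psi\ne0$ at $y$, and so $|B_t|\ge c\,e^{-2\alpha_1t}$ for $t\ge0$. The integrand defining $N_y$ is then at least a positive multiple of $e^{(\alpha_2-5\alpha_1)t}$, and the integral diverges. If $B\in v\odot\mathbb R^2$, it converges at $+\infty$. Hence $N_y$ is spanned by $v\odot w$ for almost every $y$ at which $v$ and $w$ are independent. At these points (4.2) reads $B=(\mu/\Delta)\,v\odot w$, where
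$$\mu(y):=\int_{\mathbb R}v_t^TCw_t\,dt,\qquad\Delta(y):=\int_{\mathbb R}\frac{a(\varphi_ty)}{J_t}|v_t\odot w_t|^2\,dt>0.$$
By (4.8), both functions are continuous on $\Sigma$, and on these orbits
$$|R(\varphi_ty)|\le c|\mu(y)|\quad\text{uniformly in }t.\tag{4.9}$$

The field $v$ has winding number $0$ along $\Sigma$, since it extends to the interior without zeros. The field $w$ has winding number $1$, since it is never parallel to $f$. So $v$ is a positive multiple of $w$ at some point of $\Sigma$, and a negative multiple at another. Thus $\mu$ changes sign and has a zero $y_*$. At $y_*$ the vectors $v$ and $w$ are independent, because $\mu\ne0$ wherever they are parallel.

Let $\mathcal W$ be the union of the orbits through a short open arc around $y_*$. By (4.9), $|R|\le\lambda_{\min}(C)/2$ almost everywhere on $\mathcal W$. Hence
$$q(\varphi_sy)\le-\frac12\int_{-\infty}^sw_t^TCw_t\,dt<0\quad\text{almost everywhere on }\mathcal W.$$
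The first claim of (iii) now follows from (4.7).

For the second, fix a closed square $K\subset\mathcal W\cap\mathcal O$ and $\delta>0$ with $q\le-2\delta$ almost everywhere on $K$. The function $u_h:=w^TS_hw$ is bounded in $L^2(K)$, and $\|u_h\|_{H^\sigma(K)}\le ch^{1-\sigma}$. By interpolation, $h^j\|u_h\|_{H^j(K)}\le ch^{j/\sigma}$ for $j=1,2$.

Consider the squares $K_i\subset K$ of a grid of side $2\ell h$. The scaled Sobolev and Poincaré inequalities give
$$h^2\sum_i\big(\operatorname{osc}_{K_i}u_h\big)^2\le c\big(h^2|u_h|_{H^1(K)}^2+h^4|u_h|_{H^2(K)}^2\big)\le ch^{2/\sigma}.$$
So the oscillation is less than $\delta$ on all but a vanishing proportion of the squares. By (4.7), all but a vanishing proportion contain a point where $u_h<-\delta$. On a square with both properties, $u_h<0$ everywhere. $\square$

**4.6 Remark.** In case (iii), the CPA verification fails as well. For small $h$, every triangulation covering $\mathcal O$ with simplices of diameter at most $\ell h$ has a vertex in the square just found. The values of $S_h$ then violate the positive definiteness constraint of the Verification Problem in [6].

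Note also that, by Theorem 4.1, the restriction of $R$ to the basin is the same for all admissible $\Omega\supset\overline{\mathcal A(x_0)}$. Reducing the overshoot does not change the limit.

## 5 Examples

In all examples we take $C=I$, a hexagonal or square lattice, and a planar Wendland kernel as in [6].

### 5.1 A System with an Explicit Limit

Consider, in polar coordinates,
$$\dot r=-r(1-r^2),\qquad\dot\theta=1.$$
The basin is the unit disc, and $\alpha_1=\alpha_2=1$. Let $\Omega$ contain the closed disc, and put $z=1-r^2$.

The variational equation has the solutions $w_t=rz\,e_r$ and $r\,e_\theta$, so $J_t$ is proportional to $r^2z$. By the proof of Theorem 4.5(ii), $N_y$ is spanned by $e_re_r^T$ and $e_r\odot e_\theta$. Along the orbit, the second matrix stays orthogonal to the first and to $C$. Since $|f|^2=r^2(1+z^2)$, Theorem 4.1 gives $R=\beta z(1-z)(1+z^2)\,e_re_r^T$.

We have $|w_t|^2dt=z\,dz/2$, so (4.2) becomes $7\beta/60=1/2$. Together with (4.7), this yields
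$$R=\frac{30}7\,z(1-z)(1+z^2)\,e_re_r^T,\qquad e_r^TS_he_r\to\frac{10z^3-2z^2+13z-7}{28},$$
with convergence in $L^2_{\rm loc}$ of the punctured disc. The true value is $e_r^TMe_r=(1+z)/(4z^2)$.

Thus $R$ tends to zero at the periodic orbit and is largest in the middle of the basin. The weak limit of $F(S_h)$ has a positive eigenvalue for $0.42\le r\le0.83$. The limit of $e_r^TS_he_r$ is negative for $0.73\le r<1$.

### 5.2 Van der Pol System

The first example of [6] is
$$\dot x=-y,\qquad\dot y=x-3(1-x^2)y.$$
The basin of the origin is the interior of the hyperbolic van der Pol cycle. The eigenvalues at the origin are $(-3\pm\sqrt5)/2$, so
$$\alpha_2/\alpha_1=(7+3\sqrt5)/2>5.$$
Theorem 4.5(i) and (iii) therefore apply to every $\Omega$ that contains the closed basin. Any fixed neighbourhood of the origin contains points at which $S_h$ is not positive definite, for all sufficiently small $h$. The restriction of the collocation points to the inside of the cycle in [6] thus cannot simply be dropped.

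### 5.3 Speed Control

The second example of [6] is
$$\dot x=y,\qquad\dot y=-y-x-6x^2(y+x+1).$$
It has two sinks and a saddle, all nondegenerate, and $\operatorname{div}f\le-1$. Hence (A1) holds whenever no equilibrium lies on $\partial\Omega$. The largest invariant subset of $\overline\Omega$ has measure zero, because the flow strictly contracts area. By Theorem 4.1, $R=0$.

Theorem 3.6 now gives $F(S_h)\to-C$ in $L^2(\Omega)$, even when $\Omega$ contains all three equilibria. At the origin $\alpha_1=\alpha_2=1/2$, so Lemma 4.2(ii) gives $S_h\to M$ in $L^2(K)$ for every compact $K\subset\Gamma^+$.

## 6 Conclusion

For lattice points, and under (A1)–(A3), RBF collocation of the contraction metric PDE has a definite asymptotic behaviour even when the PDE has no solution. The residual converges weakly to that of a weighted least-squares problem, and it vanishes at the collocation points only through oscillation at the scale of the grid. On orbits that leave $\overline\Omega$ the limiting residual is zero. On orbits in the basin that stay in $\overline\Omega$ it is given by (4.1) and (4.2). If the exposed orbits fill a set of positive measure, then all sufficiently fine quasi-uniform point sets of a given mesh ratio fail on one fixed compact subset of the basin.

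The results are asymptotic and give no rates, so they do not say at which spacing the failure becomes visible. The convergence in Section 5.3 is in $L^2$, which does not suffice for the CPA verification. Whether it is locally uniform away from the stable and unstable manifolds of the saddle remains open.
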